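# Lower Bounds for the FB Newton Method of Nonlinear Second-Order Cone Programming without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the strong second-order sufficient condition and constraint nondegeneracy, the Fischer-Burmeister (FB) Newton method for nonlinear second-order cone programming (SOCP) is locally quadratically convergent, with or without strict complementarity. We determine how much of this rate is uniform under small perturbations of the data. Take any problem with locally Lipschitz second derivatives and any Karush-Kuhn-Tucker point satisfying these conditions. Let $d$ be the number of spectral values at which strict complementarity fails. Unless the point is a vertex, the worst-case number of Armijo-damped iterations needed for accuracy $\varepsilon$, over any sufficiently small $C^3$ neighborhood of the data and nearby starting points, is $(d+1)\log_2\log_2(1/\varepsilon)+O(1)$. At a vertex the leading constant lies between $d$ and $d+1$. Away from vertices, uniform quadratic convergence is therefore equivalent to strict complementarity, and when the latter fails a safeguarded natural residual method has a strictly smaller constant.

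## 1. Introduction

We consider the nonlinear SOCP in the form
$$\min_{\zeta\in\mathbb R^{n_0},\,x\in\mathbb R^n} f(\zeta)\quad\text{s.t.}\quad h(\zeta)=0,\quad g(\zeta)-x=0,\quad x\in\mathcal K. \tag{1}$$
The functions $f$, $h$, $g$ take values in $\mathbb R$, $\mathbb R^m$, $\mathbb R^n$ and have locally Lipschitz second derivatives. The cone $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$ is a product of second-order cones $\mathcal K^{n_j}=\{(x_{j1},x_{j2}): x_{j1}\ge\|x_{j2}\|\}$ with $n_j\ge2$. For $\omega=(\zeta,x,\mu,s,y)$, put
$$G(\omega):=\big(\nabla f(\zeta)+h'(\zeta)^T\mu+g'(\zeta)^Ts,\ -s-y,\ h(\zeta),\ g(\zeta)-x\big).$$
The Karush-Kuhn-Tucker (KKT) conditions say that $G(\omega)=0$ and that $(x,y)$ is a *complementary pair*, that is, $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. With the natural residual (NR) and FB functions
$$\phi_{\rm NR}(x,y)=x-\Pi_{\mathcal K}(x-y),\qquad \phi_{\rm FB}(x,y)=x+y-\sqrt{x^2+y^2},$$
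they become either of the systems $E_{\rm NR}:=(G,\phi_{\rm NR})=0$ and $E_{\rm FB}:=(G,\phi_{\rm FB})=0$.

Building on [2, 3], Pan, Bi, and Chen [1, Theorem 23] proved that four conditions are equivalent at a local minimizer satisfying Robinson's constraint qualification. These are the nonsingularity of Clarke's Jacobian of $E_{\rm FB}$, that of $E_{\rm NR}$, strong regularity, and the strong second-order sufficient condition together with constraint nondegeneracy. The Aubin property has since been added to the list [4, 5]. The algorithmic consequence drawn in [1] is that the semismooth Newton method [6] for $E_{\rm FB}$ converges quadratically without strict complementarity.

Strong regularity also controls all nearby problems, and the Josephy-Newton method inherits this: its quadratic convergence is uniform in the perturbation parameter [7]. Less is known for semismooth Newton methods. Hintermüller and Ulbrich [8] obtained a uniform (mesh-independent) linear rate under strict complementarity. For linear complementarity problems, the NR method is exact in one step near a regular solution [9], although a line search version can need as many iterations as there are variables [10]. Recent semilocal estimates for box constraints hold below a threshold that depends on the particular data [11]. This leaves open which rate the conditions of [1] guarantee on a whole neighborhood of the data, and whether that rate is the same for the two systems.

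In this work we answer these questions at each individual KKT point satisfying the conditions of [1]. Let $d$ be the number of zero spectral values of $\bar x+\bar y$, so that $d=0$ means strict complementarity. Let $N_\eta(\varepsilon)$ be the worst-case number of Armijo-damped FB Newton iterations needed for accuracy $\varepsilon$, when the data are perturbed by at most $\eta$ in the $C^3$ norm and the starting point is within $\eta$ of the KKT point. We prove that, for every small $\eta>0$,
$$N_\eta(\varepsilon)=(d+1)\log_2\log_2(1/\varepsilon)+O(1), \tag{2}$$
provided that the point is not a vertex, meaning that there are fewer active constraints than variables. The uniform R-order of convergence is then exactly $2^{1/(d+1)}$. At a vertex, our lower bound has $d$ in place of $d+1$. For a safeguarded NR method, the constant is at most one plus the number of blocks with $\bar x_j=\bar y_j=0$, which is less than $d+1$ whenever $d\ge1$.

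The main contribution is the lower bound, which holds near every problem satisfying the assumptions. It is consistent with quadratic convergence for each fixed problem, since the slow perturbation depends on $\varepsilon$. The proof combines a sharpening of [1, Lemmas 4 and 17] with the resisting oracle idea of Nemirovski and Yudin [12]. That idea gives a single $\log\log(1/\varepsilon)$ term in smooth optimization (see [13]). We show that each zero spectral value forces the FB method through one more such phase.

Throughout, norms are Euclidean, $\partial$ is Clarke's Jacobian [14], and $p=(x,y)$ denotes the pair contained in $\omega$. The letters $c,C$ denote positive constants that may change from line to line. Neither they nor the constants in $O(\cdot)$ depend on the particular perturbation, the iterate, or $\varepsilon$.

## 2. Preliminary Results

On one cone, the Jordan product is $x\circ y=L_xy=(\langle x,y\rangle,x_1y_2+y_1x_2)$, and the spectral values of $x$ are $x_1\pm\|x_2\|$. They are the extreme eigenvalues of the symmetric matrix $L_x$. On $\mathcal K$ all operations act blockwise.

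A unit vector on the boundary of a cone has the form $q=(1,\nu)/\sqrt2$ with $\|\nu\|=1$, and we write $q'=(1,-\nu)/\sqrt2$. Then $q\circ q=\sqrt2q$, the kernel of $L_{q'}$ is $\mathbb Rq$, and the other eigenvalues of $L_{q'}$ are at least $1/\sqrt2$. In each block, the two members of a complementary pair are nonnegative combinations of the same $q,q'$. We put $z(p):=\sqrt{x^2+y^2}$, so that $z(p)=x+y$ for complementary pairs.

We use two published facts: $\phi_{\rm FB}$ is Lipschitz and strongly semismooth [15], and $\|\phi_{\rm FB}\|^2$ has a Lipschitz gradient [16]. The inequality in part (b) below is the sharpening mentioned in Section 1.

**Lemma 1.** *Let $\mathcal K$ be a single cone, $z=z(p)$, and $B\in\partial\phi_{\rm FB}(p)$. Define*
$$S(u,v):=u+v-B(u,v),\qquad Q(u,v):=\|u\|^2+\|v\|^2-\|S(u,v)\|^2.$$

(a) *$Bp=\phi_{\rm FB}(p)$ and $z\circ S(u,v)=x\circ u+y\circ v$. The latter can be written as*
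$$z\circ B(u,v)=(z-x)\circ u+(z-y)\circ v. \tag{3}$$

(b) *$Q\ge0$, so $z(\cdot)$ is 1-Lipschitz. Moreover, $\|p\|^2Q(u,v)\ge(\langle y,u\rangle-\langle x,v\rangle)^2$.*

(c) *$\langle q,z\rangle^2\ge\langle q,x\rangle^2+\langle q,y\rangle^2$ for all $q\in\mathcal K$.*

*Proof.* At a point of differentiability, $S=L_z^{-1}[L_x\ L_y]$ and $\|S\|\le1$ by [1, Corollary 10 and Lemma 4]. Hence $Sp=z$, $L_zS=[L_x\ L_y]$, and $S(y,-x)=0$. These three identities and the norm bound survive limits and convex combinations. This proves (a). It also shows that $\|S(u,v)\|$ is at most the length of the projection of $(u,v)$ onto $(y,-x)^\perp$, which proves (b).

For every $t$, we have $z^2-(x\cos t+y\sin t)^2=(x\sin t-y\cos t)^2\in\mathcal K$. Since $z\in\mathcal K$, this implies $z-x\cos t-y\sin t\in\mathcal K$ by [17, Proposition 3.4]. Taking the inner product with $q$ and optimizing over $t$ gives (c). □

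Fix a KKT point $\bar\omega$. As in [1], we partition the blocks into $J_{I0},J_{0I},J_{BB},J_{B0},J_{0B},J_{00}$. The two subscripts tell whether $\bar x_j$ and $\bar y_j$ are interior points ($I$), nonzero boundary points ($B$), or zero. Put $J:=J_{B0}\cup J_{0B}\cup J_{00}$ and $\langle u,v\rangle_J:=\sum_{j\in J}\langle u_j,v_j\rangle$. Let $h',g'$ denote the Jacobians at $\bar\zeta$, and let $H$ be the Hessian of $f+\langle\bar\mu,h\rangle+\langle\bar s,g\rangle$ there. The following assumption is condition (a) of [1, Theorem 23] and is in force from now on.

**Assumption 2.** (i) *Constraint nondegeneracy:* if $h'^T\mu=g'^Ty$ and $\bar x\circ y=0$, then $\mu=0$ and $y=0$.

(ii) *Strong second-order sufficient condition:* with $u=g'\xi$,
$$\langle\xi,H\xi\rangle-\sum_{j\in J_{BB}}\frac{\bar y_{j1}}{\bar x_{j1}}\big(u_{j1}^2-\|u_{j2}\|^2\big)>0 \tag{4}$$
for every $\xi\ne0$ such that $h'\xi=0$, $u_j=0$ on $J_{0I}$, $\langle u_j,\bar y_j\rangle=0$ on $J_{BB}$, and $u_j\in\mathbb R(\bar y_{j1},-\bar y_{j2})$ on $J_{0B}$.

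**Definition 3.** The *defect* of $\bar\omega$ is $d:=|J_{B0}|+|J_{0B}|+2|J_{00}|$. We call $\bar\omega$ a *vertex* if the subspace
$$\mathcal N:=\{h'^T\mu-g'^Ty:\ \mu\in\mathbb R^m,\ \bar x\circ y=0\}$$
equals $\mathbb R^{n_0}$. By nondegeneracy, this happens exactly when the number $m+\dim\ker L_{\bar x}$ of active constraints equals $n_0$.

The next lemma isolates the argument of [1, Proposition 22].

**Lemma 4.** *Let $\Delta=(\Delta\zeta,\Delta x,\Delta\mu,\Delta s,\Delta y)\neq0$ satisfy $G'(\bar\omega)\Delta=0$ and $\bar y\circ\Delta x+\bar x\circ\Delta y=0$. Then $\Delta\zeta\ne0$ and $\langle\Delta x,\Delta y\rangle_J>0$.*

*Proof.* The first equation says that $\Delta s=-\Delta y$, $h'\Delta\zeta=0$, $g'\Delta\zeta=\Delta x$, and $H\Delta\zeta+h'^T\Delta\mu=g'^T\Delta y$. If $\Delta\zeta=0$, nondegeneracy gives $\Delta=0$. Thus $\Delta\zeta\ne0$. These equations also give $\langle\Delta\zeta,H\Delta\zeta\rangle=\langle\Delta x,\Delta y\rangle$.

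The second equation gives $\Delta y_j=0$ on $J_{I0}$, $\Delta x_j=0$ on $J_{0I}$, and $\Delta x_j\in\mathbb R(\bar y_{j1},-\bar y_{j2})$ on $J_{0B}$. On $J_{BB}$ it gives $\langle\Delta x_j,\bar y_j\rangle=0$ and
$$\langle\Delta x_j,\Delta y_j\rangle=\frac{\bar y_{j1}}{\bar x_{j1}}\big(\Delta x_{j1}^2-\|\Delta x_{j2}\|^2\big),$$
by [1, Proposition 16]. So (4) applies to $\xi=\Delta\zeta$, and its left side equals $\langle\Delta x,\Delta y\rangle_J$. □

Let $\mathcal P_\eta$ be the set of problems (1) with data $(f,h,g)+\psi$, where $\psi$ is of class $C^3$ and $\|\psi\|_{C^3}:=\max_{0\le i\le3}\sup\|\psi^{(i)}\|\le\eta$. For such a problem, $G$ and $E:=E_{\rm FB}$ are formed with its own data. We study the usual damped method (cf. [18]).

**Algorithm 5.** Fix $\beta\in(0,1)$, $\sigma\in(0,1/2)$, and any rule that selects $B_k\in\partial\phi_{\rm FB}(p^k)$ as a function of $\omega^0,\dots,\omega^k$. Let $W_k\in\partial E(\omega^k)$ be formed from $G'(\omega^k)$ and $B_k$. Compute the *Newton point* $\omega^k_+:=\omega^k-W_k^{-1}E(\omega^k)$. Test the *trial points* $\omega=\omega^k+t(\omega^k_+-\omega^k)$ for $t=1,\beta,\beta^2,\dots$, and let $\omega^{k+1}$ be the first one with
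$$\|E(\omega)\|^2\le(1-2\sigma t)\|E(\omega^k)\|^2.$$

**Lemma 6.** *There are a closed ball $\Omega$ centered at $\bar\omega$ and constants $\eta_0,c_0>0$ and $\vartheta\in(0,1)$ such that every problem in $\mathcal P_{\eta_0}$ has the following properties.*

(a) *It has a unique KKT point $\omega^*$ in $\Omega$, and $\|\omega^*-\bar\omega\|\le C\|\psi\|_{C^3}$. For $\omega\in\Omega$,*
$$c\|\omega-\omega^*\|\le\|E(\omega)\|\le C\|\omega-\omega^*\|,$$
*and $\|W\|,\|W^{-1}\|\le C$ for all $W\in\partial E_{\rm FB}(\omega)\cup\partial E_{\rm NR}(\omega)$.*

(b) *With the seminorm $D(\Delta):=\|G'(\omega^*)\Delta\|+\|y^*\circ\Delta x+x^*\circ\Delta y\|$, all $\Delta$ satisfy*
$$\|\Delta\zeta\|\ge c\|\Delta\|-CD(\Delta), \tag{5}$$
$$\langle\Delta x,\Delta y\rangle_J\ge c\|\Delta\|^2-CD(\Delta)^2. \tag{6}$$

(c) *If $\|\omega^0-\bar\omega\|\le\eta_0$, Algorithm 5 is well defined and all trial points lie in $\Omega$. With $\rho_k:=\|E(\omega^k)\|$ and $e_k:=\|\omega^k-\omega^*\|$,*
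$$\rho_0\le1,\qquad\rho_{k+1}\le\vartheta\rho_k,\qquad e_{k+1}\le C\|\omega^k_+-\omega^*\|. \tag{7}$$
*The full step is accepted whenever $\|\omega_+^k-\omega^*\|\le c_0e_k$.*

(d) *If $\bar\omega$ is not a vertex, there is a unit vector $v\in\mathbb R^{n_0}$, independent of $\psi$, such that the $\zeta$-part of $W^{-1}(v,0,\dots,0)$ has norm at least $c$ for all $W\in\partial E(\omega)$ and $\omega\in\Omega$.*

*Proof.* Consider first the unperturbed problem. If $W\in\partial E(\bar\omega)$ and $W\Delta=0$, then $\Delta$ satisfies the equations of Lemma 4 by (3). Also $\langle\Delta x_j,\Delta y_j\rangle\le0$ for all $j$, because $Q\ge0$. Hence $\Delta=0$. Choose a compact convex neighborhood $\mathcal W$ of $\partial E(\bar\omega)$ consisting of nonsingular matrices. We have $\partial E_{\rm NR}(\bar\omega)\subseteq\partial E(\bar\omega)$ by [1, Lemma 14]. By upper semicontinuity, all matrices in (a) lie in $\mathcal W$ when $\Omega$ and $\eta_0$ are small.

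(a) The mean value theorem [14, Proposition 2.6.5] shows that $E$ is uniformly bi-Lipschitz on $\Omega$. The function $\Psi=\frac12\|E\|^2$ has a uniformly Lipschitz gradient on $\Omega$, and $\nabla\Psi=W^TE$ for every $W\in\partial E$. Since $\|E(\bar\omega)\|\le C\|\psi\|_{C^3}$, for small $\eta_0$ the minimum of $\Psi$ over $\Omega$ is attained in the interior. There $E=0$, and (a) follows.

(b) For $\psi=0$, both inequalities follow from Lemma 4 by compactness of the unit sphere. A perturbation changes $D(\Delta)$ by at most $C\eta_0\|\Delta\|$, so they persist for small $\eta_0$.

(c) The Newton direction has length at most $C\rho_k$, and the slope of $\Psi$ along it is $-\rho_k^2$. Hence the step sizes are bounded below and $\rho_{k+1}\le\vartheta\rho_k$. Inductively, all trial points lie within $C\eta_0$ of $\bar\omega$. If the full step is rejected, then $\|E(\omega_+^k)\|^2>(1-2\sigma)\rho_k^2\ge(1-2\sigma)\rho_{k+1}^2$. Together with (a), this gives the remaining assertions.

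(d) Take a unit vector $v\notin\mathcal N$. Suppose that $\psi=0$, $W\in\partial E(\bar\omega)$, $W\Delta=(v,0,\dots,0)$, and $\Delta\zeta=0$. Then $\Delta x=0$, and $\bar x\circ\Delta y=0$ by (3). Thus $v=h'^T\Delta\mu-g'^T\Delta y\in\mathcal N$, a contradiction. By compactness, (d) holds if $\mathcal W$ was chosen small enough. □

**Definition 7.** For $0<\eta\le\eta_0$, let $N_\eta(\varepsilon)$ be the supremum of $\min\{k:e_k\le\varepsilon\}$ for Algorithm 5, over all problems in $\mathcal P_\eta$ and all $\omega^0$ with $\|\omega^0-\bar\omega\|\le\eta$.

For comparison we use a safeguarded NR method, in the spirit of [18]. It computes a Newton point of $E_{\rm NR}$ and accepts it if $\|E_{\rm FB}\|$ is at least halved. Otherwise it takes one step of Algorithm 5. Let $N^{\rm NR}_\eta(\varepsilon)$ be the corresponding worst-case number of linear systems solved.

## 3. Linearization Errors and Upper Bounds

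Both complementarity functions are positively homogeneous, so $Bp=\phi(p)$ for $B\in\partial\phi(p)$. At a complementary pair $p^*$, the linearization error $\phi(p)+B(p^*-p)$ therefore equals $Bp^*$. We need estimates of this error that are uniform in $p^*$.

**Lemma 8.** *Let $p^*$ be complementary, $z^*=x^*+y^*$, $e\ge\|p-p^*\|$, and $B\in\partial\phi_{\rm FB}(p)$. The following hold with $C$ depending only on $\mathcal K$.*

(a) *$\|z(p)\circ Bp^*\|\le Ce^2$.*

(b) *If all nonzero spectral values of $z^*$ are at least $\lambda>0$, then $\|Bp^*\|\le Ce^2/\lambda$.*

(c) *$\|Bp^*\|\le C\sum_i\min\{\lambda_i,e^2/\lambda_i\}$, where the $\lambda_i$ are the nonzero spectral values of $z^*$.*

*Proof.* It suffices to treat one cone. Put $z=z(p)$. By Lemma 1(a),
$$z\circ Bp^*=z\circ z^*-x\circ x^*-y\circ y^*=\tfrac12\big[(x-x^*)^2+(y-y^*)^2-(z-z^*)^2\big],$$
which proves (a).

For (b), note that $\|Bp^*\|\le Ce$ always holds, and that the case $z^*=0$ is trivial. Suppose that both spectral values are nonzero. We may assume $e\le\lambda/4$. Then $\|L_z^{-1}\|\le2/\lambda$, and (a) applies.

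If exactly one spectral value is nonzero, then $p^*$ is a positive multiple of some $(q,0)$ or $(0,q)$. Up to scaling, rotation of the cone, and exchange of $x$ and $y$, there is only one such point. At that point, strong semismoothness and the bound $Ce$ give $\|Bp^*\|\le Ce^2$ for all $p$. Scaling back proves (b).

For (c), delete from $p^*$ the spectral components with $\lambda_i\le e$. The resulting pair $p^\circ$ is complementary, and $\|p^*-p^\circ\|\le\sum_{\lambda_i\le e}\lambda_i\le2e$. Now apply (b) to $p^\circ$ and use $\|B\|\le C$. □

For the NR function, the smaller spectral value produces no quadratic term. The proof of the next lemma is in the Appendix.

**Lemma 9.** *Let $\mathcal K$ be a single cone and $p^*\ne0$ a complementary pair. Let $\lambda_1\le\lambda_2$ be the spectral values of $x^*+y^*$. If $e\ge\|p-p^*\|$ and $B\in\partial\phi_{\rm NR}(p)$, then*
$$\|Bp^*\|\le C\min\{\lambda_2,e^2/\lambda_2\}+\begin{cases}C\lambda_1,&\lambda_1\le4e,\\0,&\lambda_1>4e.\end{cases}$$

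Now take a problem in $\mathcal P_{\eta_0}$ and a point $\omega\in\Omega$, and put $e=\|\omega-\omega^*\|$. For either system, the Newton point $\omega_+$ satisfies
$$W(\omega_+-\omega^*)=\big(O(e^2),\,-Bp^*\big),\qquad Bp_+=0. \tag{8}$$
In particular, $\|\omega_+-\omega^*\|\le Ce$. For the FB system we also have
$$D(\omega_+-\omega^*)\le Ce^2. \tag{9}$$
To see this, apply $L_{z(p)}$ to the last block of (8), and use (3) and Lemma 8(a). Then observe that $G'(\omega)$, $z(p)-x$, and $z(p)-y$ are within $Ce$ of $G'(\omega^*)$, $y^*$, and $x^*$, respectively.

**Lemma 10.** *Let $\Lambda_1,\Lambda_2\subset(0,1]$ have at most $2r+1$ elements each, and let $C\ge1$. Suppose that a nonnegative sequence satisfies $\rho_0\le1$, $\rho_{k+1}\le\vartheta\rho_k$, and*
$$\rho_{k+1}\le C\max\Big(\big\{\min\{\lambda,\rho_k^2/\lambda\}:\lambda\in\Lambda_1\big\}\cup\big\{\lambda\in\Lambda_2:\lambda\le C\rho_k\big\}\Big). \tag{10}$$
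*Then, for $\varepsilon\le1/2$, at most $|\Lambda_1|\log_2\log_2(1/\varepsilon)+C'$ indices have $\rho_k>\varepsilon$. Here $C'$ depends only on $C,\vartheta,r$.*

*Proof.* Assign to each index a $\lambda$ whose term attains the maximum. If that term equals $\lambda$, then $\rho_{k+1}\le C\lambda$ and $\rho_k\ge\lambda/C$. By the geometric decrease, this happens a bounded number of times for each $\lambda$.

Otherwise $\lambda\in\Lambda_1$, $\rho_k<\lambda$, and $\rho_{k+1}\le C\rho_k^2/\lambda$. Fix $\lambda$, and let $k_1<k_2<\cdots$ be the indices of this kind with $\rho_{k_i}>\varepsilon$. The numbers $u_i=C\rho_{k_i}/\lambda$ satisfy $\varepsilon<u_i\le C$ and $u_{i+1}\le\min\{\vartheta u_i,u_i^2\}$. Hence there are at most $\log_2\log_2(1/\varepsilon)+O(1)$ of them. □

**Proposition 11.** *If $\eta_0$ is small enough, then for $\eta\le\eta_0$ and $\varepsilon\le1/2$,*
$$N_\eta(\varepsilon)\le(d+1)\log_2\log_2(1/\varepsilon)+C,$$
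$$N^{\rm NR}_\eta(\varepsilon)\le(|J_{00}|+1)\log_2\log_2(1/\varepsilon)+C.$$

*Proof.* For small $\eta_0$, the $2r-d$ spectral values of $x^*+y^*$ that are positive at $\bar\omega$ remain at least $c$, and the other $d$ are at most 1. Let $\Lambda$ be the set of nonzero values among these $d$. By (7), (8), and Lemma 8(c), Algorithm 5 satisfies (10) with $\Lambda_1=\Lambda\cup\{1\}$ and $\Lambda_2=\emptyset$. Since $e_k\le C\rho_k$, Lemma 10 gives the first bound.

The residuals of the safeguarded method also decrease geometrically, so its iterates stay in $\Omega$. Let $\Lambda_2=\Lambda$. Let $\Lambda_1$ consist of 1 and, for each $j\in J_{00}$ with $p_j^*\ne0$, the larger spectral value of $x_j^*+y_j^*$. By (8) and Lemma 9, the right side of (10) bounds the FB residual at the NR Newton point. Whether or not that point is accepted, $\rho_{k+1}$ is at most twice this residual. So Lemma 10 bounds the number of iterations.

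A rejection is possible only if $c\lambda\le\rho_k\le C\lambda$ for some $\lambda\in\Lambda\cup\{1\}$. Thus only a bounded number of iterations solve a second linear system. □

## 4. Lower Bounds

We first study one Newton step after a zero spectral value has been raised to the order of a small number $\delta$.

Let $p^\circ$ be a complementary pair such that the nonzero spectral values of $x^\circ+y^\circ$ are at least $\lambda$, where $0<\delta\le\lambda\le1$. Let $j\in J$, and let $q$ be a unit boundary vector of $\mathcal K^{n_j}$ with $q\circ(x_j^\circ+y_j^\circ)=0$. We extend $q$ by zeros to $\mathbb R^n$. Let $b$ be one of $(q,0)$ and $(0,q)$, and let $\hat b$ be the other. Then $p^\circ+\delta b$ is complementary.

Suppose that a problem in $\mathcal P_{\eta_0}$ has the KKT point $\omega^*$ with $p^*=p^\circ+\delta b$. Define the affine function
$$a(\omega):=-\langle\hat b,p-p^*\rangle/\delta,\qquad\text{so that}\qquad\|\omega-\omega^*\|\ge\delta\,a(\omega). \tag{11}$$
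The next lemma shows that, up to a small error, a Newton step can do no better than square $a$, whatever the data are.

**Lemma 12.** *In this setting, let $\omega\in\Omega$ and $e=\|\omega-\omega^*\|$, and suppose that $\theta:=(e+\delta)^2/(\lambda\delta)\le1$. Let $\omega_+$ be the Newton point given by $B\in\partial\phi_{\rm FB}(p)$.*

(a) *$\|\omega_+-\omega^*\|\le C_0\delta$ for a constant $C_0$, and $a(\omega_+)\ge c\|Bb\|^2-C\theta$.*

(b) *If $e\le\Gamma\delta$, then $a(\omega_+)\ge c\,a(\omega)^2-C\theta$, where $c$ and $C$ may depend on $\Gamma$.*

*Proof.* (a) Put $\Delta=\omega_+-\omega^*$. Lemma 8(b) gives $\|Bp^\circ\|\le C\theta\delta$, and clearly $e^2\le\theta\delta$. Hence (8) reads $W\Delta=(0,-\delta Bb)+O(\theta\delta)$. It follows that
$$\|\Delta\|\le C_0\delta,\qquad\delta\|Bb\|\le C\|\Delta\|+C\theta\delta. \tag{12}$$

Let $(u,v):=p_+-p^\circ=\delta b+(\Delta x,\Delta y)$. Then $(u,v)=O(\delta)$ and $B(u,v)=-Bp^\circ=O(\theta\delta)$. So the form $Q_i$ of Lemma 1 in block $i$ satisfies
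$$0\le Q_i(u_i,v_i)=-2\langle u_i,v_i\rangle+O(\theta\delta^2).$$
We sum over $i\in J$ and use the identity $\langle u,v\rangle_J=\langle\Delta x,\Delta y\rangle_J-\delta^2a(\omega_+)$. With (6) and (9), this gives
$$2\delta^2a(\omega_+)\ge Q_j(u_j,v_j)+c\|\Delta\|^2-C\theta\delta^2.$$
Since $0\le Q_j\le\|\cdot\|^2$, we have $\delta^2Q_j(b)\le2Q_j(u_j,v_j)+2\|\Delta\|^2$. Together with (12), we obtain
$$a(\omega_+)\ge c\big(Q_j(b)+\|Bb\|^2\big)-C\theta. \tag{13}$$
This proves (a).

(b) By (13), it suffices to show that $Q_j(b)\ge c\,a(\omega)^2-C\theta$. This involves only block $j$, so we drop the index. By symmetry, let $b=(q,0)$. Write $x_q=\langle q,x\rangle$, and similarly for other vectors. Both $x^\circ$ and $y^\circ$ are multiples of $q'$, so $a(\omega)=-y_q/\delta$.

*Case 1* ($p^\circ=0$ in this block). Here $\|p\|\le(\Gamma+1)\delta$. Lemma 1(b) gives $(\Gamma+1)^2\delta^2Q(b)\ge y_q^2$, as required.

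*Case 2* ($p^\circ\neq0$ in this block). Now $z:=z(p)=\lambda'q'+O(\delta)$ with $\sqrt2\lambda'\ge\lambda$. The quantities $q\circ x$, $q\circ z$, $x_q$, and $z_q$ are all $O(\delta)$. The vector $w=Sb$ satisfies $\|w\|\le1$ and $z\circ w=x\circ q$. Thus $\lambda'q'\circ w=O(\delta)$. Since $\delta/\lambda\le\theta$, this yields $w=w_qq+O(\theta)$.

Taking the inner product of $z\circ w=x\circ q$ with $q$ gives $\langle q\circ z,w\rangle=\sqrt2x_q$. Therefore $z_qw_q=x_q+O(\theta\delta)$. By Lemma 1(c),
$$C\delta^2Q(b)\ge z_q^2(1-\|w\|^2)\ge z_q^2-x_q^2-C\theta\delta^2\ge y_q^2-C\theta\delta^2.$$
This completes the proof. □

We now build a slow run in stages. Each stage changes the data only in a small ball that contains no earlier trial point, except possibly the current iterate. Fix $\eta\in(0,\eta_0]$. From here on, constants may depend on $\eta$. The construction has a large parameter $\ell$, and $o(\cdot)$ refers to $\ell\to\infty$. Fix a $C^\infty$ function $\chi$ on $\mathbb R^{n_0}$ that equals 1 on the ball of radius $1/2$ and has compact support in the open unit ball.

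**Definition 13.** For $0\le i\le d$, a *stage of level $i$* consists, for each large $\ell$, of a problem with KKT point $\omega^\circ\in\Omega$, a starting point within $\eta$ of $\bar\omega$, an index $k_0\ge1$ called its *length*, and numbers $R,\lambda\in(0,1]$, subject to the following conditions.

(a) The problem lies in $\mathcal P_{(i+1)\eta/(d+1)}$, and $\omega^\circ=\bar\omega+o(1)$.

(b) The vector $x^\circ+y^\circ$ has exactly $d-i$ zero spectral values, all in blocks of $J$. The others are at least $\lambda$.

(c) Iteration $k_0-1$ takes the full step. The point $\omega^0$ and all trial points of iterations $0,\dots,k_0-2$ satisfy $\|\zeta-\zeta^\circ\|\ge R$.

(d) $R\ge2^{-C\ell}$, $R^3\le2^{-\ell}\lambda$, and $\|\omega^{k_0}-\omega^\circ\|^2=o(\lambda R^3)$.

**Lemma 14.** *A stage of level 0 exists. If $\bar\omega$ is not a vertex, there is one of length at least $\log_2\ell$.*

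*Proof.* We use only perturbations that vanish near $\bar\zeta$, so that $\omega^\circ=\bar\omega$ and $\lambda$ can be taken constant. By (8) and Lemma 8(b), all these problems satisfy $\|\omega_+^k-\bar\omega\|\le Ce_k^2$. Hence all steps are full if $e_0$ is below a fixed threshold. Let $\omega^0$ differ from $\bar\omega$ only in $\zeta$.

For the first assertion, take $\psi=0$, $e_0=R=2^{-\ell}$, and $k_0=1$. Then $e_1^2=O(R^4)=o(R^3)$.

For the second, take $e_0=2^{-A}$ with a large constant $A$. Let $R_k$ be the distance from $\zeta^k$ to $\{\bar\zeta,\zeta^0,\dots,\zeta^{k-1}\}$. Suppose that $\omega^0,\dots,\omega^k$ have been fixed and $R_k>0$. With $v$ from Lemma 6(d), add to the objective the function
$$t\,\chi\big((\zeta-\zeta^k)/R_k\big)\langle v,\zeta-\zeta^k\rangle,\qquad0\le t\le\kappa2^{-k}R_k^2.$$
Its $C^3$ norm is at most $C\kappa2^{-k}$. We fix $\kappa>0$ so that these bounds sum to at most $\eta/(d+1)$.

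The addition changes neither $\omega^0,\dots,\omega^k$ nor $W_k$, and it changes $E(\omega^k)$ by $(tv,0,\dots,0)$. As $t$ varies, $\zeta^{k+1}$ therefore runs through a segment of length at least $c2^{-k}R_k^2$. Some point of this segment is at distance at least $c2^{-k}R_k^2/(2k+6)$ from all of $\bar\zeta,\zeta^0,\dots,\zeta^k$. Choosing $t$ accordingly gives $R_{k+1}\ge c4^{-k}R_k^2$.

Since $R_0=e_0=2^{-A}$ and $e_{k+1}\le Ce_k^2$, there is $C_1>0$, independent of $A$, such that
$$2^{-(A+C_1)2^k}\le R_k\le e_k\le2^{-(A-C_1)2^k}.$$
Take $A>7C_1+1$, stop at $k_0=\lceil\log_2\ell\rceil+1$, and put $R=2^{-(A+C_1)2^{k_0-1}}$. Because $4(A-C_1)>3(A+C_1)$, we have $e_{k_0}^2=o(R^3)$. The other conditions of Definition 13 hold by construction. □

**Proposition 15.** *From a stage of level $i<d$ and length $k_0$, one can construct a stage of level $i+1$ and length $k_1\ge k_0+\log_2\ell-C$.*

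*Proof.* We proceed in four steps, always for large $\ell$.

*Step 1 (changing the problem).* Choose $j\in J$ and a unit boundary vector $q$ with $q\circ(x_j^\circ+y_j^\circ)=0$. Lemma 1(b) gives $\|B_{k_0}(q,q)\|\ge2-\sqrt2$. So we can choose $b\in\{(q,0),(0,q)\}$ with
$$\|B_{k_0}b\|\ge1/4. \tag{14}$$
Let $\kappa\in(0,1/4]$ be a constant to be fixed, and put $\delta=\kappa^2R^3$. Then $\delta\le\delta/\lambda\le2^{-\ell}$. Define $\omega^*$ by $p^*=p^\circ+\delta b$, $s^*=-y^*$, and $\mu^*=\mu^\circ$, with $\zeta^*$ chosen so that
$$\|\zeta^*-\zeta^\circ\|=\kappa R^3,\qquad\|\zeta^*-\zeta^{k_0}\|\ge\kappa R^3=\delta/\kappa. \tag{15}$$
Then $\|\omega^*-\omega^\circ\|\le2\kappa R^3$. For the current data, $G(\omega^*)=(G_1,0,G_3,G_4)$ thus has norm at most $C\kappa R^3$. Subtract from the data the function
$$\chi\big((\zeta-\zeta^\circ)/R\big)\,\big(\langle G_1,\zeta-\zeta^\circ\rangle,\ G_3,\ G_4\big).$$
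Its $C^3$ norm is at most $C\kappa$, with $C$ independent of $\kappa$. Fix $\kappa$ so that $C\kappa\le\eta/(d+1)$ and $C_0\kappa\le c_0$.

The new problem has the KKT point $\omega^*$. It satisfies (a) and (b) of Definition 13 at level $i+1$, with $\delta$ in place of $\lambda$. Below, $e_k$ and $D$ refer to the new problem, while $\lambda$ keeps its old value.

*Step 2 (the past is unchanged).* By Definition 13(c), iterations $0,\dots,k_0-2$ and the Newton point of iteration $k_0-1$ are the same for the new problem. That Newton point is at distance $o(R)$ from $\omega^*$, whereas $e_{k_0-1}\ge R/2$. It is therefore accepted again. Hence $\omega^{k_0}$ and $B_{k_0}$ are unchanged.

At $\omega^{k_0}$, the number $\theta$ of Lemma 12 is $o(1)$ by Definition 13(d). By Lemma 12(a) and (15), the Newton point is within $C_0\delta\le c_0e_{k_0}$ of $\omega^*$, so it is accepted. Using (14) and (7), we obtain
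$$a(\omega^{k_0+1})\ge c,\qquad e_{k_0+1+l}\le C\vartheta^l\delta\quad(l\ge0). \tag{16}$$
Moreover, (7), (8), and Lemma 8(b) give
$$\max\{e_{k+1},\|\omega_+^k-\omega^*\|\}\le Ce_k^2/\delta. \tag{17}$$

*Step 3 (a new slow phase).* By (16) and Lemma 12(b), there are constants $\gamma\in(0,1/2]$ and $C_2$ such that $a(\omega^{k_0+1})\ge\gamma$ and
$$a(\omega_+^k)\ge2\gamma\,a(\omega^k)^2-C_22^{-\ell}\qquad(k>k_0).$$
Put $\alpha_l=\gamma^{2^{l+1}-1}$, so that $\alpha_0=\gamma$ and $\alpha_{l+1}=\gamma\alpha_l^2$. Since $a$ is affine, induction on $l$ shows that
$$a\ge\alpha_l\ \text{ at all trial points of iteration }k_0+l,\quad\text{provided that }\alpha_l\ge2^{-\ell/2}. \tag{18}$$
The proviso holds for all $l\le\log_2\ell-C$.

Let $k_1$ be the first index $k\ge k_0+2$ with
$$e_k\le\delta^{1/4}e_{k-1}^{7/4}. \tag{19}$$
By (17), inequality (19) holds as soon as $e_{k-1}\le c\delta^5$, so $k_1$ exists. By (16) and (19), $e_{k_1}\le C\delta^2$. Hence $a(\omega^{k_1})\le C\delta<2^{-\ell/2}$ by (11). Comparison with (18) gives $k_1\ge k_0+\log_2\ell-C$.

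In particular, (19) fails at $k=k_1-1$. Thus $e_{k_1-2}\ge c\delta^5$, and then $e_{k_1-1}\ge c\delta^9$. Together with (16) and (19), this gives
$$c\delta^9\le e_{k_1-1}=o(\delta),\qquad e_{k_1}^2\le\Big(\frac{e_{k_1-1}}\delta\Big)^{1/2}\delta\,e_{k_1-1}^3=o(\delta\,e_{k_1-1}^3). \tag{20}$$

*Step 4 (a new unvisited ball).* We claim that $\omega^0$ and all trial points of iterations $0,\dots,k_1-2$ satisfy
$$\|\zeta-\zeta^*\|\ge c\,e_{k_1-1}. \tag{21}$$
For $\omega^0$ and the iterations up to $k_0-1$, the left side is at least $\delta$, by Definition 13(c) and (15).

Let $\tau>0$ be a small constant. By (16), there is a constant $l_0$ such that $e_k\le\tau\delta$ for all $k>k_0+l_0$. For these $k$, (17) shows that the step is full, so the only trial point is $\omega^{k+1}$. If also $k\le k_1-2$, then (9) and the failure of (19) at $k+1$ give
$$D(\omega^{k+1}-\omega^*)\le Ce_k^2\le C\tau^{1/4}e_{k+1}.$$
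For small $\tau$, (5) and (7) now yield $\|\zeta^{k+1}-\zeta^*\|\ge c\,e_{k+1}\ge c\,e_{k_1-1}$.

It remains to treat the trial points of iterations $k_0,\dots,k_0+l_0$. They lie in the convex hull of $\omega_+^{k_0},\dots,\omega_+^{k_0+l_0}$. For these iterations $e_k^2=o(\delta)$, by Definition 13(d) and (16). So (9) and the convexity of $D$ give $D(\omega-\omega^*)=o(\delta)$ at each such trial point. On the other hand, $\|\omega-\omega^*\|\ge\alpha_{l_0}\delta$ by (11) and (18). Hence $\|\zeta-\zeta^*\|\ge c\delta$ by (5), and (21) is proved.

Take the right side of (21) as the new $R$ and $\delta$ as the new $\lambda$. Iteration $k_1-1$ takes the full step because $k_1-1>k_0+l_0$, so Definition 13(c) holds. Condition (d) follows from (20) and $2^{-C\ell}\le\delta\le2^{-\ell}$. □

We can now state the main result.

**Theorem 16.** *Let $f,h,g$ have locally Lipschitz second derivatives. Let $\bar\omega$ be a KKT point of (1) with defect $d$, at which the strong second-order sufficient condition and constraint nondegeneracy hold. Fix the parameters and the selection rule of Algorithm 5. Then, for every sufficiently small $\eta>0$, there is $C$ such that the following hold for all small $\varepsilon>0$.*

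(a) *$d\log_2\log_2(1/\varepsilon)-C\le N_\eta(\varepsilon)\le(d+1)\log_2\log_2(1/\varepsilon)+C$.*

(b) *If $\bar\omega$ is not a vertex, then $\big|N_\eta(\varepsilon)-(d+1)\log_2\log_2(1/\varepsilon)\big|\le C$.*

*Proof.* The upper bound is Proposition 11. Lemma 14 and $d$ applications of Proposition 15 give a stage of level $d$. Its length $k_0$ is at least $d\log_2\ell-C$, and at least $(d+1)\log_2\ell-C$ if $\bar\omega$ is not a vertex. Its problem lies in $\mathcal P_\eta$. For some constant $C_3$, the iterates $\omega^0,\dots,\omega^{k_0-1}$ are at distance at least $R\ge2^{-C_3\ell}$ from the KKT point of that problem. With $\ell=\log_2(1/\varepsilon)/(2C_3)$, we have $R>\varepsilon$, and so $N_\eta(\varepsilon)\ge k_0$. □

**Corollary 17.** *Under the assumptions of Theorem 16(b), let $\hat e_k$ be the supremum of $e_k$ over the runs in Definition 7. Then, for large $k$,*
$$c\,2^{k/(d+1)}\le\log_2(1/\hat e_k)\le C\,2^{k/(d+1)}.$$
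*Thus the convergence is uniformly R-quadratic if and only if strict complementarity holds at $\bar\omega$. Moreover,*
$$N_\eta(\varepsilon)-N_\eta^{\rm NR}(\varepsilon)\ge\big(|J_{B0}|+|J_{0B}|+|J_{00}|\big)\log_2\log_2(1/\varepsilon)-C.$$

*Proof.* If $k<N_\eta(\varepsilon)$, then $\hat e_k>\varepsilon$. If $k\ge N_\eta(\varepsilon)$, then $\hat e_k\le C\varepsilon$ by (7). The assertions now follow from Theorem 16(b) and Proposition 11. □

The cutoff functions allow the proof to work near arbitrary data. For particular data, perturbing a linear term is enough, and no choice of step sizes in $[0,1]$ helps.

**Example 18.** Let $\mathcal K=(\mathcal K^2)^r$ and $n=2r$. In the orthonormal coordinates given by $q,q'$ in each block, $\mathcal K=\mathbb R^n_+$ and $\phi_{\rm FB}$ acts componentwise. Let $M$ be tridiagonal, with diagonal entries 1 and adjacent entries $-1/4$. Take no function $h$, and let
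$$g(\zeta)=\zeta,\qquad f(\zeta)=\tfrac12\zeta^TM\zeta-\zeta^TMx^*,\qquad x^*=(1,\delta,\dots,\delta^{n-1}).$$
The solution is $x^*$, with $y^*=0$. At $\delta=0$ the defect is $d=n-1$.

Fix a small $\gamma\in(0,1/16)$ and let $0<\delta<\gamma$. Start at $x^0=x^*-\gamma(1,\dots,1)$, with $\zeta=x$ and $-s=y=M(x-x^*)$. These linear relations then hold at all iterates. Write $B=[\operatorname{diag}(U_i)\ \operatorname{diag}(V_i)]$, where $U_i=1-x_i/\|p_i\|$ and $V_i=1-y_i/\|p_i\|$. At $p_i=0$, use the customary choice $U_i=V_i=1-1/\sqrt2$. Allow arbitrary step sizes in $[0,1]$.

Initially $y^0<0$. Suppose that $p_i^k\notin\mathbb R_+^2\setminus\{0\}$. Then $0<U_i^k,V_i^k\le2$ and $\phi_{\rm FB}(p_i^k)\le0$. The half-plane $U_i^kx_i+V_i^ky_i\le0$ contains $p_i^k$ and its Newton point, so it contains $p_i^{k+1}$. Thus the supposition holds for all $k$. Maximizing $x_i/\|p_i\|$ over this half-plane gives
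$$U_i^{k+1}\ge\min\Big\{\frac14,\ 1-\frac{V_i^k}{\sqrt{(U_i^k)^2+(V_i^k)^2}}\Big\}\ge\frac{(U_i^k)^2}{16}. \tag{22}$$
With $u_0=u_{n+1}=0$, the error $u=x^*-x_+$ of a Newton point solves
$$(U_i+V_i)u_i=U_ix_i^*+\tfrac14V_i(u_{i-1}+u_{i+1}).$$
The matrix of this system is a strictly diagonally dominant M-matrix. So $u\ge0$, and then $u_i\ge U_ix_i^*/4$. If $U_i>16\delta$, it follows that $u_i>4\delta^i$. For $i<n$, row $i+1$ then gives $(x_+)_{i+1}<0$.

Let $k_i$ be the first index with $U_i^k\le16\delta$, or $\infty$ if there is none. For $i<n$ and $k\le k_i$, we have $x_{i+1}^k<0$, and hence $U_{i+1}^k>1$. By (22),
$$k_{i+1}\ge k_i+\log_2\log_{16}(1/\delta).$$
Also $k_1\ge\log_2\log_{16}(1/\delta)-C$, because $U_1^0>0$ does not depend on $\delta$. Finally, $x_n^*-x_n^k>\delta^n$ for $k\le k_n$. Accuracy $\varepsilon=\delta^n$ therefore requires at least $(d+1)\log_2\log_2(1/\varepsilon)-C$ iterations.

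## 5. Conclusions

By [1], strict complementarity is not needed for the nonsingularity of the FB system or for quadratic convergence on a fixed problem. We have shown that, at every nonvertex KKT point satisfying Assumption 2, it is necessary and sufficient for the damped FB Newton method to converge quadratically uniformly over a small $C^3$ neighborhood of the data. Each zero spectral value of $\bar x+\bar y$ costs $\log_2\log_2(1/\varepsilon)+O(1)$ further iterations. When strict complementarity fails at such a point, the FB and safeguarded NR methods have different uniform rates, although their nonsingularity conditions coincide. At a vertex we have located the leading constant only in $[d,d+1]$, and we leave open whether it always equals $d+1$.

## Appendix

*Proof of Lemma 9.* If $\lambda_2\le20e$, the bound $\|Bp^*\|\le C\lambda_2$ suffices. So let $\lambda_2>20e$. If $\lambda_1\le4e$, obtain $p^\circ$ from $p^*$ by deleting the spectral component of $\lambda_1$. Otherwise put $p^\circ=p^*$. It suffices to show that $\|Bp^\circ\|\le Ce^2/\lambda_2$.

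Put $w=x-y$ and $w^\circ=x^\circ-y^\circ$. Then $\|w-w^\circ\|\le5e$, and $Bp^\circ=\Pi_{\mathcal K}(w^\circ)-Pw^\circ$ for some $P\in\partial\Pi_{\mathcal K}(w)$. On the three closed regions $-\mathcal K$, $\mathcal K$, and $\{|w_1|\le\|w_2\|\}$, the projection is given, respectively, by
$$\Pi_1(w)=0,\qquad\Pi_2(w)=w,\qquad\Pi_3(w)=\tfrac12(w_1+\|w_2\|)\big(1,w_2/\|w_2\|\big).$$
Since $w\neq0$, the matrix $P$ is a convex combination of the Jacobians $\Pi_i'(w)$ whose regions contain $w$.

The ordered spectral values of $w$ and $x^*-y^*$ differ by at most $2e$. Each nonzero spectral value of $w^\circ$ exceeds $4e$ in absolute value, and so has the sign of the corresponding spectral value of $w$. Hence every region containing $w$ also contains $w^\circ$. It remains to estimate $\Pi_i(w^\circ)-\Pi_i'(w)w^\circ$ for these regions.

For $i=1,2$, this vector is zero. For $i=3$, we have $\|w_2^\circ\|\ge\lambda_2/2$, so the second derivative of $\Pi_3$ is $O(1/\lambda_2)$ on the segment $[w,w^\circ]$. Taylor's formula and the identity $\Pi_3'(w)w=\Pi_3(w)$ give the bound $Ce^2/\lambda_2$. □
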